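# Seasons and the Effective Delay in Delayed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Demand often moves in seasons, and a season can pass before the outcome of a decision is known. Existing guarantees for delayed bandits either charge $\sqrt{dT}$ for a delay of $d$ over $T$ rounds, or reduce that charge when the pending losses can be forecast. We show that forecasting is unnecessary. It is enough that each loss can be *interpolated* from losses more than $d$ rounds away, including future ones that the learner has not seen.

In the pooled model of Baghi (2026), this gives two results. First, every measure of drift defined by a finite linear filter $g$ has an *effective delay* $D_g$, the value of an explicit quadratic program. Over long horizons a drift budget $\mathcal E$ costs $\sqrt{2D_g\mathcal E\log K}$ with $K$ actions, and a lower bound matches this term, including its constant as $K$ grows. Second, if the losses contain only frequencies up to $\Omega$, the cost of waiting saturates at roughly $e^{\Omega d}$. For $\log^2T\ll d\le T^{o(1)}$ there is a sharp threshold. Regret is $O(\sqrt T)$ when the delay spans fewer than $(1-\varepsilon)(\log T)/(4\pi)$ of the shortest periods. From $(\log T)/(4\pi)$ periods onward it is at least of order $\sqrt{dT}/\log T$.

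## 1 Introduction

A retailer who sets a price today may learn its effect only after demand has turned. The turn is rarely arbitrary. It is usually a mixture of cycles whose lengths, phases and sizes are unknown. Does a learner facing such a mixture pay as much for the wait as one facing arbitrary losses?

Baghi (2026) provides the setting for this question. Each action produces an observed state, and the delayed outcome depends on the action only through that state. Pooling outcomes replaces the number of actions by an effective dimension. The delay still contributes $\sqrt{dT}$ to the upper bound, and a lower bound of order $\sqrt{dE_2}$ holds, where $E_2$ is the total squared change of the losses across $d$ rounds. That paper's funnel experiment has seasonal drift, but $E_2$ cannot distinguish seasonal drift from the worst case: one sinusoid of period $2d$ already makes it linear in $T$. We ask what seasonal drift costs and, more generally, what any given measure of drift is worth in regret.

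The usual way to exploit regular losses is optimism, which charges the error of a forecast (Chiang et al., 2012; Rakhlin and Sridharan, 2013). Flaspohler et al. (2021) and Hsieh et al. (2022) extend it to delay, and Bar-On and Mansour (2025) treat delayed bandits with supplied estimates. These bounds do not settle the question, because a mixture of seasons can be almost impossible to forecast from noisy outcomes (Remark 2).

Our mechanism uses correlation. To first order, the cost of delay to exponential weights is the sum of the autocorrelations of the losses at lags $1,\dots,d$. By occasionally repeating an old action, the learner can add autocorrelations at lags above $d$, with either sign. A drift constraint ties the short lags to the long ones, so the added terms can cancel the cost. The best possible cancellation is dual to the worst pulse that an adversary can hide inside the delay. This is why our upper and lower bounds meet.

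**Table 1.** What the delay term of each upper bound charges for.

| | bandit feedback | pooling | delay term charges for |
|---|:-:|:-:|---|
| Zimmert and Seldin (2020) | ✓ | ✗ | every round |
| Flaspohler et al. (2021) | ✗ | ✗ | error of a forecast |
| Bar-On and Mansour (2025) | ✓ | ✗ | error of supplied estimates |
| Baghi (2026) | ✓ | ✓ | every round |
| this paper | ✓ | ✓ | any filter of past and future losses |

Baghi (2026) is closest. We use its estimator and stability argument, and the centring step of Eldowa et al. (2024). To our knowledge the cancellation, the role of $D_g$ and the seasonal threshold are new. Appendix C credits the other ingredients.

## 2 Problem formulation

There are $T\ge2$ rounds, $K\ge2$ actions, a finite state space $\mathcal S$, a known row-stochastic matrix $P$ and a known delay $1\le d\le T$. State losses $\theta_t\in[0,1]^{\mathcal S}$ are fixed in advance. In round $t$ the learner picks $A_t$ and sees $S_t\sim P(\cdot\mid A_t)$. The outcome $X_t\in[0,1]$ can be used from round $t+d+1$. It satisfies $\mathbb E[X_t\mid\mathcal F_{t-1},A_t,S_t]=\theta_t(S_t)$, where $\mathcal F_t$ contains everything generated through round $t$. Put $c_t=P\theta_t$ and
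$$R_T=\sum_tc_t(A_t)-\min_a\sum_tc_t(a).$$
Logarithms are natural. Let $\Delta$ be the largest total variation distance between two rows of $P$. The effective dimension and its budget are
$$\bar v=\sup_x\sum_s\frac{\sum_ax(a)P(s\mid a)^2}{\sum_ax(a)P(s\mid a)},\qquad V=(\bar v-1)T,$$
where $x$ ranges over distributions on actions and $0/0=0$. Any upper bound on $\bar v$ may be used instead. Ordinary bandits are the case $P=I$, $\bar v=K$.

**Drift measures.** A *filter* is a nonzero real sequence $g$ supported in some $[-N,N]$. Write $\hat g(\omega)=\sum_kg_ke^{-ik\omega}$ and
$$(g*c)_t=\sum_kg_kc_{t-k},\qquad E_g=\sum_t\|(g*c)_t\|_\infty^2 .$$
The last sum runs over those $t$ for which every loss used lies within the horizon. The filter $c_t-c_{t-d}$ gives Baghi's $E_2$, apart from the first $d$ rounds.

**Seasonal losses.** For $0<\Omega\le1$, the losses are *$\Omega$-seasonal* if each $t\mapsto\theta_t(s)$ is a finite sum of sinusoids with frequencies in $[0,\Omega]$ that stays in $[0,1]$ on all integers. The number of terms, their frequencies, phases and amplitudes are unknown and otherwise arbitrary.

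## 3 The effective delay

A perturbation lasting $d+1$ rounds ends before any outcome reveals it. The effective delay is the largest squared total that such a pulse can have per unit of drift:
$$D_g=\max_{p\ne0}\frac{(p_0+\dots+p_d)^2}{\|g*p\|_2^2}=\mathbf 1^\top\mathsf G^{-1}\mathbf 1,\qquad \mathsf G_{ij}=\sum_kg_kg_{k+i-j}\quad(0\le i,j\le d).$$
Here $p$ is supported on $\{0,\dots,d\}$. The matrix $\mathsf G$ is positive definite because $g*p\ne0$ whenever $p\ne0$.

Our algorithm, Echo-EXP3, runs Baghi's State-EXP3 and occasionally *echoes* an old round: it repeats that round's action with a probability set by that round's outcome (Appendix A).

**Theorem 1.** *For every filter $g$, delay $d$ and $\varepsilon>0$ there is $B=B(g,d,\varepsilon)$ with the following property. For every $P$, $T$ and budget $\mathcal E$, Echo-EXP3 can be tuned so that, whenever $E_g\le\mathcal E$,*
$$\mathbb E[R_T]\le\sqrt{2\bigl(10V+(1+\varepsilon)D_g\mathcal E\bigr)\log K}+B\log K .$$

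**The converse.** Let $p$ attain $D_g$, scaled so that $\|g*p\|_2=1$ and $\sum_kp_k=\sqrt{D_g}$. Let $\mathsf m(K,n)$ be the expected maximum of $K$ independent sums of $n$ Rademacher signs, divided by $\sqrt n$.

**Theorem 2.** *Suppose $\sum_kg_k=0$, $\Delta>0$, $n=\lfloor T/(d+1+2N)\rfloor\ge1$ and $\mathcal E\le n\Delta^2/(16\|p\|_\infty^2)$. Every algorithm has $\mathbb E[R_T]\ge\sqrt{D_g\mathcal E/3}$ on some instance with $E_g\le\mathcal E$. If $P=I$, the bound $\mathsf m(K,n)\sqrt{D_g\mathcal E}$ also holds. Both remain true if $\theta_t$ is revealed together with $X_t$.*

The hypothesis allows budgets linear in $T$. Since $\lim_{K}\lim_n\mathsf m(K,n)/\sqrt{2\log K}=1$ (Cesa-Bianchi and Lugosi, 2006, Section 3.7), the lower bound reproduces the drift term of Theorem 1 with its constant.

**Table 2.** Effective delays (Appendix C).

| $(g*c)_t$ | $D_g$ |
|---|---|
| $c_t-c_{t-d}$ | $(d+3)/2$ |
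| $c_t-c_{t-1}$ | $(d+1)(d+2)(d+3)/12$ |
| $m$th difference of $c$ | $\binom{d+2m+1}{2m+1}\big/\binom{2m}{m}$ |

**Interpolation is enough.** Call $g$ *interpolating* if $g_0=1$ and $g_k=0$ for $0<|k|\le d$. Then $E_g$ is the error of reconstructing each loss from losses more than $d$ rounds before or after it. For such filters the bound is fully explicit.

**Theorem 3.** *Let $g$ be interpolating and supported in $[-N,N]$, with $N>d$. Echo-EXP3 can be tuned so that, whenever $E_g\le\mathcal E$,*
$$\mathbb E[R_T]\le\sqrt{\bigl(20V+16(d+1)\mathcal E\bigr)\log K}+430\,N\|g\|_1\log K .$$

The size of the filter enters only additively. Large coefficients do not amplify the noise term $V$.

## 4 Seasonal drift

Seasonal losses can be interpolated exactly, using coefficients that grow exponentially in $d$. The rate is
$$\kappa=\kappa(\Omega)=2\operatorname{arcosh}\sec(\Omega/2)=\int_0^\Omega\sec(\omega/2)\,d\omega .$$
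It satisfies $\Omega\le\kappa\le1.14\,\Omega$ and $\kappa=\Omega+O(\Omega^3)$.

**Theorem 4.** *There are absolute constants $C,c>0$ such that the following hold for every $P$, $T$, $d$ and $\Omega$.*

*(a) Echo-EXP3 can be tuned so that, on every $\Omega$-seasonal instance,*
$$\mathbb E[R_T]\le\sqrt{20V\log K}+C\,d\,e^{\kappa d}\log^3T\,\log K .$$

*(b) Every algorithm has, on some $\Omega$-seasonal instance,*
$$\mathbb E[R_T]\ge c\,\Delta\,\frac{\sqrt d\,\min\{\sqrt T,\ e^{\kappa d}\}}{\log T}.$$

The exponential rates agree, and this locates the threshold.

**Corollary 1.** *Fix $P$ with $\Delta>0$ and fix $\varepsilon>0$. Let $T\to\infty$ with $d=T^{o(1)}$ and $d/\log^2T\to\infty$. The minimax regret over $\Omega$-seasonal losses is $O(\sqrt T)$ if $\Omega d\le(\frac12-\varepsilon)\log T$. If $\Omega d\ge\frac12\log T$, it is at least $c\Delta\sqrt{dT}/\log T$, which grows faster than $\sqrt T$.*

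*Proof.* In the first case $\Omega\to0$, so $de^{\kappa d}\le T^{1/2-\varepsilon+o(1)}$. In the second, $e^{\kappa d}\ge\sqrt T$. ∎

The shortest period is $2\pi/\Omega$, so the threshold is a delay of $(\log T)/(4\pi)$ periods. For fixed $d$, even less structure suffices: any known interval of missing frequencies removes the delay from the leading term (Remark 1).

## 5 Discussion

The effective dimension measures how much the actions differ. The effective delay measures how much loss a drift constraint allows to be hidden inside one wait. For seasonal losses the second cost eventually leaves the leading term, even though $E_2$ may grow linearly.

Three limitations remain. The filter and its budget, or a bound on $\Omega$, must be supplied. We do not quantify $B$ in Theorem 1 for general filters. The two saturation levels in Theorem 4 differ by $\sqrt d$ and logarithms, so we have not located the threshold exactly when $d$ is a fixed power of $T$.

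## Appendix A. The algorithm

The inputs are $\eta>0$ and real numbers $F_{d+1},\dots,F_N$. Put $\rho_k=2\eta|F_k|$, and require $\sum_{k>d}\rho_k\le\frac12$. Let
$$x_t(a)\propto\exp\Bigl(-\eta\sum_{r\le t-d-1}\hat c_r(a)\Bigr),\qquad q_t(s)=\sum_ax_t(a)P(s\mid a),$$
where $\hat c_r=0$ outside $[1,T]$. Each round independently takes one of three forms.

1. **Fresh**, with probability $\frac12$. Draw $A_t\sim x_t$. When $X_t$ arrives, set $\hat c_t(a)=2P(S_t\mid a)X_t/q_t(S_t)$.
2. **Echo at lag $k$**, with probability $\rho_k$ for each $d<k\le N$. Put $r=t-k$. If round $r$ exists and was fresh, repeat $A_r$ with probability $X_r$ when $F_k>0$, and with probability $1-X_r$ when $F_k<0$. If no repeat occurs, draw $A_t\sim x_r$.
3. **Idle**, with the remaining probability. Draw $A_t\sim x_t$.

In echo and idle rounds $\hat c_t=0$. Since $k>d$, every outcome used has arrived.

The coefficients are chosen through one inequality. Set $F_1=\dots=F_d=1$, and take $N>d$ large enough that $g$ is supported in $[-N,N]$. We call $(F,\lambda,\mu)$, with $\lambda>0$ and $0<\mu\le d+1$, a *certificate* for $g$ if
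$$2\sum_{k=1}^NF_k\cos k\omega\le\lambda|\hat g(\omega)|^2-\mu\qquad\text{for all }\omega.\tag{1}$$
Write $\Gamma_F=\sum_{k=1}^Nk|F_k|$ and $\Gamma_g=\sum_k|kg_k|$.

**Proposition 1.** *Given a certificate and $\gamma\in(0,1]$, put*
$$B_0=\max\Bigl\{24N,\ \frac{208\,\Gamma_F}{\mu},\ 32\,\Gamma_g\sqrt{\frac{\lambda}{\gamma\mu}}\Bigr\},\qquad H=10V+(1+\gamma)\lambda\bigl(\mathcal E+4N\|g\|_1^2\bigr).$$
*With $\eta=\min\{1/B_0,\sqrt{2\log K/H}\}$, every instance with $E_g\le\mathcal E$ satisfies*
$$\mathbb E[R_T]\le\sqrt{2H\log K}+B_0\log K.$$

This tuning is admissible, since $\sum_{k>d}\rho_k\le2\eta\Gamma_F/(d+1)<\frac12$.

## Appendix B. Proofs: the upper bounds

**Proof idea.** We compare the learner with undelayed exponential weights. The difference is a quadratic form in the loss gaps, with weights that change slowly. Once the weights are absorbed into the gaps, Parseval's identity and (1) bound the form. The slack $\mu$ pays for the movement of the weights.

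### Proof of Proposition 1

Set $c_t=0$ outside $[1,T]$. For $t\in\mathbb Z$ let $y_t\propto\exp(-\eta\sum_{r<t}\hat c_r)$. Then $x_t=y_{t-d}$, and $y_t$ is $\mathcal F_{t-1}$-measurable. Let $I_t$ indicate a fresh round, and put $\zeta_t=\hat c_t-2I_tX_t\mathbf 1$. Directly from the estimator,
$$\mathbb E[\hat c_t\mid\mathcal F_{t-1}]=c_t,\qquad\langle x_t,\hat c_t\rangle=2I_tX_t\le2,$$
$$\mathbb E[\langle x_t,\zeta_t^2\rangle\mid\mathcal F_{t-1}]\le2\sum_{a,s}x_t(a)q_t(s)\Bigl(\frac{P(s\mid a)}{q_t(s)}-1\Bigr)^2\le2(\bar v-1).$$

**Step 1: stability.** We claim that $y_{t+1}\le e^{8\eta}y_t$ coordinatewise. This is trivial for $t\le0$. If it holds before time $t$, then $y_t\le e^{8\eta d}x_t\le2x_t$, so $\langle y_t,\hat c_t\rangle\le4$. For $0\le\tau\le\eta$ it follows that
$$\langle y_t,e^{-\tau\hat c_t}\rangle\ge1-4\eta\ge e^{-8\eta}.$$
Hence the distribution $y_t^\tau\propto y_te^{-\tau\hat c_t}$ is at most $e^{8\eta}y_t$. Taking $\tau=\eta$ proves the claim.

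In particular $\mathbb E\langle y_t,\zeta_t^2\rangle\le4(\bar v-1)$. Replacing $\hat c_t$ by $\zeta_t$ does not change the iterates, and $\eta\zeta_t\ge-1$. The standard potential argument, with $e^{-z}\le1-z+z^2$ for $z\ge-1$, gives
$$\sum_t\mathbb E\langle y_t,c_t\rangle-\min_a\sum_tc_t(a)\le\frac{\log K}\eta+4\eta V.\tag{2}$$

**Step 2: one update.** Write $Q_u(r,t)=\mathbb E\operatorname{Cov}_{y_u}(c_r,c_t)$, where the covariance is over an action drawn from $y_u$. The function $\varphi(\tau)=\langle y_u^\tau,c_t\rangle$ has $\varphi'(0)=-\operatorname{Cov}_{y_u}(\hat c_u,c_t)$. Its second derivative is the mean under $y_u^\tau$ of
$$\bigl(c_t-\langle y_u^\tau,c_t\rangle\bigr)\bigl(\zeta_u-\langle y_u^\tau,\zeta_u\rangle\bigr)^2 .$$
So $|\varphi''|\le\langle y_u^\tau,\zeta_u^2\rangle\le2\langle y_u,\zeta_u^2\rangle$. Since $c_t$ is deterministic, Taylor's theorem gives
$$\mathbb E\langle y_u-y_{u+1},c_t\rangle\le\eta Q_u(u,t)+4\eta^2(\bar v-1).\tag{3}$$

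**Step 3: slowly changing weights.** For actions $a<b$ define the deterministic quantities
$$w_t^{ab}=\mathbb E[y_t(a)y_t(b)],\qquad\delta_t^{ab}=c_t(a)-c_t(b),\qquad z_t^{ab}=\sqrt{w_t^{ab}}\,\delta_t^{ab}.$$
Then $Q_u(r,t)=\sum_{a<b}w_u^{ab}\delta_r^{ab}\delta_t^{ab}$. Let $|z_t|$ be the Euclidean norm over pairs, and let $\|z\|^2=\sum_t|z_t|^2$.

Step 1 gives $w_{t+1}\le e^{16\eta}w_t$. Also $y_{t+1}\ge y_te^{-\eta\hat c_t}$, so conditional Jensen gives $w_{t+1}\ge e^{-2\eta}w_t$. With $j=|u-r|+|u-t|$, the ratio $w_u/\sqrt{w_rw_t}$ therefore lies in $[e^{-8\eta j},e^{8\eta j}]$. Using $24\eta N\le1$,
$$|Q_u(r,t)-\langle z_r,z_t\rangle|\le16\eta j\,|z_r||z_t|\quad(j\le3N),\qquad|Q_u(r,t)|\le2|z_r||z_t|\quad(j\le2N).\tag{4}$$

**Step 4: the echoes.** Consider an echo at lag $k$ with $F_k>0$ and $r=t-k\ge1$. Given $\mathcal F_{r-1}$, its action has law
$$\tfrac12x_r(a)c_r(a)+\bigl(1-\tfrac12\langle x_r,c_r\rangle\bigr)x_r(a).$$
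For $F_k<0$, replace $c_r$ by $\mathbf 1-c_r$. In either case, and also when $r\le0$, the echo has expected loss
$$\mathbb E\langle x_r,c_t\rangle+\tfrac12\operatorname{sgn}(F_k)\,Q_{r-d}(r,t).$$
Consequently
$$\mathbb E[c_t(A_t)-\langle y_t,c_t\rangle]=\mathbb E\langle y_{t-d}-y_t,c_t\rangle+\sum_{k>d}\rho_k\mathbb E\langle y_{t-d-k}-y_{t-d},c_t\rangle+\eta\sum_{k>d}F_kQ_{t-k-d}(t-k,t).$$
Sum over $t$, using $\sum_t|z_{t-k}||z_t|\le\|z\|^2$.

- By (3), the first term totals at most $\eta\sum_{k=1}^d\sum_tQ_{t-k}(t-k,t)+4\eta^2dV$.
- By (3) and the second part of (4), the middle term totals at most
$$\sum_{k>d}\rho_k\bigl(2\eta k\|z\|^2+4\eta^2kV\bigr)\le4\eta^2\Gamma_F\|z\|^2+2\eta^2NV.$$
- In the first and last terms, each $Q$ at lag $k$ has $j\le3k$. Replacing them by $\langle z_{t-k},z_t\rangle$ costs at most $48\eta^2\Gamma_F\|z\|^2$.

Adding (2), and using $6\eta N\le1$,
$$\mathbb E[R_T]\le\frac{\log K}\eta+5\eta V+\eta\sum_{k=1}^NF_k\sum_t\langle z_{t-k},z_t\rangle+52\eta^2\Gamma_F\|z\|^2.\tag{5}$$

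**Step 5: the certificate.** Parseval's identity and (1) give
$$2\sum_{k=1}^NF_k\sum_t\langle z_{t-k},z_t\rangle\le\lambda\|g*z\|^2-\mu\|z\|^2 .$$
For each pair of actions,
$$(g*z)_t=\sqrt{w_t}\,(g*\delta)_t+\sum_kg_k\Bigl(1-\sqrt{w_t/w_{t-k}}\Bigr)z_{t-k}.$$
Summed over pairs and times, the first part has squared norm
$$\sum_{t\in\mathbb Z}\mathbb E\operatorname{Var}_{y_t}\bigl((g*c)_t\bigr)\le\mathcal E+4N\|g\|_1^2,$$
because $E_g$ omits at most $4N$ nonzero terms. The second part has norm at most $16\eta\Gamma_g\|z\|$. Hence
$$\|g*z\|^2\le(1+\gamma)\bigl(\mathcal E+4N\|g\|_1^2\bigr)+\frac{512}\gamma\eta^2\Gamma_g^2\|z\|^2.$$
After substitution in (5), the coefficient of $\eta\|z\|^2$ is
$$52\eta\Gamma_F+\frac{256\lambda\eta^2\Gamma_g^2}\gamma-\frac\mu2\le\frac\mu4+\frac\mu4-\frac\mu2=0 .$$
Thus $\mathbb E[R_T]\le\log K/\eta+\eta H/2$, and the choice of $\eta$ finishes the proof. ∎

### Proof of Theorem 1

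We use the classical autoregressive solution of the trigonometric moment problem (Grenander and Szegő, 1958). If $(b_{i-j})_{0\le i,j\le d}$ is real, symmetric and positive definite, then $b_{-d},\dots,b_d$ are the corresponding Fourier coefficients of a function $|A(e^{i\omega})|^{-2}$, where $A$ is a real polynomial with no zero on the unit circle.

Take $\lambda>D_g$. By the definition of $D_g$, the Toeplitz matrix $\lambda\mathsf G-\mathbf 1\mathbf 1^\top$ is positive definite. The associated function is smooth, even and strictly positive. Its Fourier partial sum $f$ of sufficiently high order is therefore positive too.

The entries of $\mathsf G$ are Fourier coefficients of $|\hat g|^2$. So the trigonometric polynomial $\lambda|\hat g|^2-f$ has coefficient $1$ at every $|k|\le d$. Call its coefficients $F_k$. Then
$$1+2\sum_{k\ge1}F_k\cos k\omega\le\lambda|\hat g(\omega)|^2,$$
which is (1) with $\mu=1$.

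Choose $\lambda$ and $\gamma$ with $(1+\gamma)\lambda\le(1+\varepsilon)D_g$, and apply Proposition 1. Both $B_0$ and the boundary part of $H$ depend only on $g,d,\varepsilon$. Since $\sqrt{\log K}\le2\log K$, they can be absorbed into $B\log K$. ∎

### Proof of Theorem 3

For $k>d$ take $F_k=2(d+1)(g_k+g_{-k})$. Since $\operatorname{Re}\hat g\le|\hat g|^2+\frac14$,
$$2\sum_{k=1}^NF_k\cos k\omega\le2d+4(d+1)(\operatorname{Re}\hat g-1)\le4(d+1)|\hat g|^2-(d+1).$$
This is a certificate with $\lambda=4(d+1)$ and $\mu=d+1$. Moreover,
$$\Gamma_F\le(d+1)(d/2+2\Gamma_g),\qquad \Gamma_g\le N(\|g\|_1-1).$$
With $\gamma=1$ we get $B_0\le416N\|g\|_1$. The boundary part of $H$ adds at most $8N\|g\|_1\sqrt{\log K}\le10N\|g\|_1\log K$. ∎

### Proof of Theorem 4(a)

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$, and put
$$u_\Omega(\omega)=\frac{2\cos^2(\omega/2)}{\cos^2(\Omega/2)}-1 .$$
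This is affine in $\cos\omega$. It maps $[\Omega,\pi]$ onto $[-1,1]$ and $[0,\Omega]$ onto $[1,\cosh\kappa(\Omega)]$.

Assume $\kappa d\le\log T$, since otherwise the claimed bound exceeds $T$. Put $\Omega'=\Omega+1/d\le2$. Then $\kappa(\Omega')d\le\kappa d+2$.

**A filter with no low frequencies.** Choose $\xi_0,\dots,\xi_d\in[\Omega',\pi]$ with $u_{\Omega'}(\xi_j)=\cos(j\pi/d)$. Let $\ell_j$ be the Lagrange polynomials for the nodes $\cos(j\pi/d)$. For $u>1$ the sign of $\ell_j(u)$ is $(-1)^j$, so $\sum_j|\ell_j(u)|=\mathrm{Ch}_d(u)$. Define
$$\nu_j=\frac1\pi\int_0^{\Omega'}\ell_j(u_{\Omega'}(\omega))\,d\omega,\qquad h_k=\frac1\pi\int_{\Omega'}^\pi\cos k\omega\,d\omega+\sum_j\nu_j\cos k\xi_j .$$
For $|k|\le d$, the function $\cos k\omega$ is a polynomial of degree at most $d$ in $u_{\Omega'}$. Hence $h_k=\pi^{-1}\int_0^\pi\cos k\omega\,d\omega=\mathbf 1\{k=0\}$ for these $k$. For every $k\ne0$,
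$$|h_k|\le\frac{\Omega'}\pi\bigl(1+\cosh(\kappa(\Omega')d)\bigr)\le\frac{5(1+\log T)e^{\kappa d}}d\le\frac{5T^2}d.\tag{6}$$

**Localisation.** Put $n=\lceil3\log T\rceil+4$ and
$$\chi_k=\Bigl(\frac{\sin(k/(nd))}{k/(nd)}\Bigr)^n,\qquad\chi_0=1 .$$
These are values of the characteristic function of a sum of $n$ independent uniform variables. That sum has a continuous density supported in $[-1/d,1/d]$. So $\sum_k\chi_ke^{ik\omega}=0$ whenever $\omega$ is at distance at least $1/d$ from $2\pi\mathbb Z$.

The sequence $h$ mixes only frequencies $\xi$ with $\Omega'\le|\xi|\le\pi$. Therefore
$$\sum_kh_k\chi_ke^{-ik\omega}=0\qquad(|\omega|\le\Omega),$$
and convolution with $(h_k\chi_k)$ annihilates every $\Omega$-seasonal sequence on $\mathbb Z$.

Let $g_k=h_k\chi_k$ for $|k|\le N=3nd$, and $g_k=0$ otherwise. This filter is interpolating. We have
$$\sum_{|k|>N}|\chi_k|\le2\int_N^\infty(nd/u)^n\,du\le12d\,3^{-n}.$$
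By (6), the discarded coefficients have total absolute value at most $60T^23^{-n}\le1/T$. The losses are bounded by one on $\mathbb Z$, so $E_g\le1/T$. Also by (6), $N\|g\|_1=O(de^{\kappa d}\log^3T)$. Theorem 3 now gives the claim. ∎

**Remark 1 (any spectral gap).** Fix $d$ and an open interval $I\subset(0,\pi)$. Suppose the losses are sums of sinusoids, in $[0,1]$ on $\mathbb Z$, with no frequency in $I$. The functions $\cos k\omega$, $0\le k\le d$, are linearly independent on $I$. So some smooth $\psi$ compactly supported in $I$ has $h_k:=\int\psi(\omega)\cos k\omega\,d\omega=\mathbf 1\{k=0\}$ for $|k|\le d$.

This $h$ annihilates the losses and decays faster than every power. Truncate it at $d+\lceil T^{1/4}\rceil$ and apply Theorem 3. The regret is at most $\sqrt{20V\log K}+O_{d,I}(T^{1/4}\log K)$.

## Appendix C. Relation to other drift measures

**Neighbouring ideas.** The stability induction goes back to Cesa-Bianchi, Gentile and Mansour (2019) and Thune et al. (2019). McMahan and Streeter (2014) express the cost of delay through products of gradients at different times. Hsieh et al. (2022) counter delay with enlarged extrapolation steps. A negative echo is a randomised form of the win-stay, lose-shift rule of Robbins (1952). Inequality (1) is in the spirit of frequency-domain certificates in control (Megretski and Rantzer, 1997).

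The distinction between interpolation and prediction is Kolmogorov's (1941). The number $1/D_g$ is the Christoffel function of the weight $|\hat g|^2$ at frequency zero (Grenander and Szegő, 1958). Our seasonal constructions use the Chebyshev window of Dolph (1946), and related extremal problems for signals with a spectral gap appear in Logan (1965). The pulses in Theorem 2 reshape the constant blocks of Weinberger and Ordentlich (2002) and Baghi (2026).

**Computing Table 2.** Solve $\mathsf Gp=\mathbf 1$ and sum the entries. For $c_t-c_{t-d}$ the solution is $(1,\frac12,\dots,\frac12,1)$.

For $m$th differences, $\mathsf G$ acts as $(-1)^m$ times the central difference of order $2m$. The polynomial
$$p_i=\frac1{(2m)!}\prod_{j=1}^m(i+j)(d+j-i)$$
is sent to $1$ by this operator, and it vanishes at the $m$ integers on each side of $\{0,\dots,d\}$. It is therefore the solution. Its sum is
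$$\binom{2m}m^{-1}\sum_{i=0}^d\binom{i+m}m\binom{d-i+m}m=\binom{2m}m^{-1}\binom{d+2m+1}{2m+1}.$$

## Appendix D. Proofs: the lower bounds

Choose $\phi\in\{-1,1\}^{\mathcal S}$ witnessing the distance $\Delta$. The entries of $P\phi$ then lie in an interval $[\phi_0-\Delta,\phi_0+\Delta]$, and both endpoints are attained. In each proof we draw an instance at random before play. A lower bound on the average regret then holds for some fixed instance.

### Proof of Theorem 2

Put $o_b=1+(b-1)(d+1+2N)$ for $1\le b\le n$. With independent Rademacher signs $\mathsf s_b$, let
$$Z_t=\sqrt{\mathcal E/n}\,\sum_b\mathsf s_b\,p_{t-o_b},\qquad\theta_t(s)=\frac12+\frac{\phi(s)-\phi_0}\Delta Z_t .$$
The assumption on $\mathcal E$ gives $|Z_t|\le\Delta/4$, so $\theta_t(s)\in[0,1]$. The shifted copies of $g*p$ have disjoint supports, and $g$ annihilates constants. Hence $E_g\le\mathcal E$ for every choice of signs.

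Every outcome usable during pulse $b$ comes from a round before $o_b$. So the actions in that pulse are independent of $\mathsf s_b$, even if $\theta_r$ accompanies $X_r$. The learner's expected loss is $T/2$, while the best action has loss $T/2-|\sum_tZ_t|$. The average regret is therefore
$$\sqrt{D_g\mathcal E/n}\ \mathbb E\Bigl|\sum_b\mathsf s_b\Bigr|\ge\sqrt{D_g\mathcal E/3}.$$
The last step is Hölder's inequality, with second moment $n$ and fourth moment at most $3n^2$.

For $P=I$, set $\theta_t(a)=\frac12-Z_t^{(a)}$ with independent copies of $Z$. At each time all coordinates of $g*c$ have the same absolute value, so again $E_g\le\mathcal E$. The best action now gains $\mathsf m(K,n)\sqrt{D_g\mathcal E}$ in expectation. ∎

### Proof of Theorem 4(b)

**Proof idea.** We build a seasonal Gaussian process whose correlations beyond lag $d$ are of order $e^{-\kappa d}$. The best action gains an amount linear in its amplitude. Because outcomes are noisy, the learner gains only an amount quadratic in the amplitude.

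**Reductions.** The two constant instances $\theta=(1\pm\phi)/2$ force average regret at least $\Delta d/2$. This proves the claim when $\Omega d<4$ or $T$ is below an absolute constant. If $\Omega d>\log T$, replace $\Omega$ by $(\log T)/d$. This shrinks the class and leaves the minimum in the theorem equal to $\sqrt T$. We may therefore assume that $T$ is large and $4\le\Omega d\le\log T$.

**The spectrum.** Put $L=\lceil1/\Omega\rceil$ and
$$f(\omega)=\Bigl|\frac1L\sum_{j=0}^{L-1}e^{ij\omega}\Bigr|^2,\qquad U(\omega)=f(\omega)\,\mathrm{Ch}_{d-L+1}(u_\Omega(\omega)),\qquad M=U(0).$$
Then $U$ is an even trigonometric polynomial of degree $d$. For $|\omega|\le\Omega$ we have $0\le U\le M$, and elsewhere in $[-\pi,\pi]$ we have $|U|\le f\le1$. Since $(L-1)\kappa\le1.14$,
$$M=\cosh((d-L+1)\kappa)\ge e^{\kappa d}/7.$$
Set
$$\sigma=\frac1{8\sqrt{\log T}},\qquad\beta=\frac\sigma4\min\Bigl\{1,\frac M{\sqrt T}\Bigr\},\qquad\alpha=\frac{\beta^2}{M\Omega}.$$
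Let $\omega_j=\pi j/T$ for $-T<j\le T$. With independent standard Gaussians $G_j,G_j'$, define the $2T$-periodic process
$$Z_t=\sum_{|\omega_j|\le\Omega}\sqrt{\frac{\alpha U(\omega_j)}{2T}}\,\bigl(G_j\cos\omega_jt+G'_j\sin\omega_jt\bigr).$$
Its covariance at lag $k$ is $r_k=\frac\alpha{2T}\sum_{|\omega_j|\le\Omega}U(\omega_j)\cos k\omega_j$. The band contains at most $2\Omega T/\pi+1\le\Omega T$ grid points, so $r_0\le\beta^2/2\le\sigma^2$.

The term $j=0$ alone gives $\operatorname{Var}(\sum_{t=1}^TZ_t)\ge\alpha MT/2$. Hence
$$\mathbb E\Bigl|\sum_{t=1}^TZ_t\Bigr|\ge\tfrac12\beta\sqrt{T/\Omega}.\tag{7}$$

For $d<k<T$, the sum of $U(\omega_j)e^{ik\omega_j}$ over the whole grid is zero, because $U$ has degree $d$. So $-r_k/\alpha$ is a discrete Fourier coefficient of the part of $U$ outside the band. By Parseval's identity,
$$\sum_{d<k<T}r_k^2\le\frac{\alpha^2}{2T}\sum_jf(\omega_j)=\frac{\alpha^2}L\le\alpha^2\Omega.\tag{8}$$

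**Gaussian observations.** Let $Y_t$ be $Z_t$ plus independent $\mathcal N(0,\sigma^2)$ noise. The covariance matrix of $(Y_1,\dots,Y_{t-d-1})$ is at least $\sigma^2I$. Gaussian regression and (8) give
$$\operatorname{Var}\bigl(\mathbb E[Z_t\mid Y_1,\dots,Y_{t-d-1}]\bigr)\le\alpha^2\Omega/\sigma^2.\tag{9}$$
Suppose each $\pi_t\in[-1,1]$ is a function of those observations and of independent randomness. Then
$$\mathbb E\sum_t\pi_tZ_t\ge-\frac{T\alpha\sqrt\Omega}\sigma\ge-\tfrac14\beta\sqrt{T/\Omega}.$$
Together with (7) and $\Omega\le(\log T)/d$, this yields
$$\mathbb E\Bigl[\sum_t\pi_tZ_t+\Bigl|\sum_tZ_t\Bigr|\Bigr]\ge\tfrac14\beta\sqrt{T/\Omega}\ge\frac{\sqrt d\,\min\{\sqrt T,M\}}{128\log T}.\tag{10}$$

**Bounded losses and outcomes.** Let $\tilde Z=Z$ if $\max_{t\in\mathbb Z}|Z_t|\le\frac12$, and $\tilde Z=0$ otherwise. The losses $\theta_t(s)=\frac12+\phi(s)\tilde Z_t$ are always $\Omega$-seasonal.

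Given $Z$, draw independent bits $J_t$ with means $\frac12+\tilde Z_t$. Let $X_t=J_t$ if $\phi(S_t)=1$, and $X_t=1-J_t$ otherwise. Write $(P\phi)(A_t)=\phi_0+\Delta\pi_t$. Then
$$R_T=\Delta\Bigl(\sum_t\pi_t\tilde Z_t+\Bigl|\sum_t\tilde Z_t\Bigr|\Bigr).$$
Here $\pi_t$ depends only on $J_1,\dots,J_{t-d-1}$ and on independent randomness, including that used to generate the states.

Now draw bits $J'_t$ whose means given $Y$ are $\frac12+Y_t$ clipped to $[0,1]$. If the algorithm is run on these bits, (10) applies to it.

It remains to compare the two runs. Since $\operatorname{Var}Y_t\le1/(32\log T)$, both $\Pr(|Z_t|>\frac12)$ and $\mathbb E(|Y_t|-\frac12)_+$ are at most $2T^{-4}$. Given $Z$, the bits $J'_t$ are independent, and their means differ from $\frac12+Z_t$ by at most $\mathbb E[(|Y_t|-\frac12)_+\mid Z]$. Take a union bound over one period of $Z$ and over the $T$ bits. This gives a coupling with $\tilde Z=Z$ and $J=J'$ outside an event of probability at most $6T^{-3}$.

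In either run, the expression inside the expectation in (10) is at most $2\sum_t|Z_t|$ in absolute value. This has $L^2$ norm at most $2T\sigma\le T$. By Cauchy–Schwarz, the two expectations differ by at most $2T\sqrt{6T^{-3}}\le5T^{-1/2}$. For large $T$ that is less than half the right side of (10). The bound $M\ge e^{\kappa d}/7$ completes the proof. ∎

**Remark 2 (forecasting can fail below the threshold).** Take $\beta=\sigma/4$ in the construction above. Bernstein's inequality $\|U''\|_\infty\le d^2M$ gives $U\ge M/2$ on $|\omega|\le1/d$. So $r_0\ge\alpha M/(4\pi d)$, which is at least of order $\log^{-2}T$. By (9), the Gaussian observations explain at most a fraction $d/M^2$ of this variance. They also simulate the actual outcomes outside an event of probability $6T^{-3}$.

With $\kappa d=\frac13\log T$ and $d=T^{o(1)}$, the explained fraction is at most $T^{-2/3+o(1)}$. Yet for fixed $P$, Theorem 4(a) gives regret $O(\sqrt T)$ on every instance drawn.
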